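# Asynchronous Nonconvex Constrained Distributed Optimization: The Exact Delay Margin of the ELL Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extra-layer augmented Lagrangian algorithm (ELL), on which ELLADA is built, solves distributed problems with nonconvex constraints using a slack penalty $\beta$ and an ADMM penalty $\rho=2\beta$. It has been stated that its inner iterations remain convergent when the agents do not wait for each other. We ask how much asynchrony a given ratio $\rho/\beta\ge2$ actually permits. Let $\tau$ be the number of times an agent may report while a neighbor completes one subproblem. We prove that (i) convergence on all problems and networks holds if and only if $\tau\le4(\rho/\beta-1)^2$, so the standard ratio tolerates $\tau=4$ but not $\tau=5$; (ii) problems with linear constraints and zero objective can diverge, for every $\beta$, at a delay only a logarithmic factor larger; and (iii) a modified coordinator converges for every finite $\tau$ with fixed parameters that do not depend on $\tau$.

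## I. Introduction

Distributed optimization divides a large problem among agents, which solve local subproblems, and a coordinator, which reconciles the variables they share [1]. In distributed nonlinear model predictive control (MPC), the local constraints contain nonlinear dynamics, and the alternating direction method of multipliers (ADMM) may fail. Sun and Sun [2] restored convergence by adding slack variables, which an outer layer of iterations drives to zero. Tang and Daoutidis [3] adapted this scheme as the ELL algorithm and added inexact solves and Anderson acceleration to obtain ELLADA.

*Asynchrony* is attractive here because nonlinear subproblems take very unequal times. It is stated without proof in [3, Sec. IV-C] that the inner iterations may run asynchronously at no cost to convergence. However, a slow agent then minimizes an outdated augmented Lagrangian, and outdated information can destabilize even linear iterations [4].

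The known guarantees for asynchronous nonconvex ADMM are sufficient conditions on delay-dependent parameters. The penalties in [5] depend on the delay. The proximal weight in [6] grows quadratically with it, as does the one in [7], which admits nonconvex constraints under prox-regularity and further assumptions. Such constraints are also treated by convex approximation in [8] and by a method of multipliers in [9]. A square-root dependence of the step size on the delay is known for smooth unconstrained gradient methods [10], and order-tight bounds are known for stochastic convex coordinate descent [11]. *Delay-free parameters* are available for convex consensus problems [12], [13].

This work determines the largest delay that ELL tolerates. The answer depends only on $\rho/\beta$, and involves neither the network size nor any curvature bound. To the best of our knowledge, no convergence theorem for asynchronous two-layer ADMM was previously available, and the condition given here is both necessary and sufficient. We also show that convexity barely enlarges the margin, while a different coordinator removes the limit.

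Section II describes the asynchronous algorithm. Section III establishes convergence within the margin, failure beyond it, and convergence of the modified algorithm. Section IV discusses implementation, and Section V concludes. The proofs are in the appendices.

## II. ELL and Its Asynchronous Execution

### A. Inner iterations

We use the bipartite formulation of [3, Sec. IV]. Agent $i$ owns $x_i\in\mathcal X_i$. Each *link* $e$ joins two agents, called neighbors, whose outputs $u_{ie}=D_{ie}x_i$ should agree. An outer iteration fixes $\lambda$ and $\beta>0$ and considers

$$
\min_{x,\bar x,z}\ \sum_i f_i(x_i)+\lambda^\top z+\frac\beta2\|z\|^2\quad\text{s.t.}\quad x_i\in\mathcal X_i,\quad u_{ie}-\bar x_e+z_{ie}=0\ \ (i\in e). \tag{1}
$$

The equalities are abbreviated as $Ax+B\bar x+z=0$ and have multipliers $y$.

The inner ADMM consists of two operations. In a *task*, agent $i$ receives the *targets* $w_{ie}=\bar x_e-z_{ie}-y_{ie}/\rho$ and works on

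$$
\min_{x_i\in\mathcal X_i}\ \chi_i(x_i)=f_i(x_i)+\frac\rho2\sum_{e\ni i}\|D_{ie}x_i-w_{ie}\|^2. \tag{2}
$$

In a *sweep* of link $e$, the coordinator uses the latest outputs it has accepted and performs, in this order and for both $i\in e$,

$$
\begin{aligned}
\bar x_e&\leftarrow\tfrac12\textstyle\sum_{l\in e}(u_{le}+z_{le}+y_{le}/\rho),\\
z_{ie}&\leftarrow-\big(\rho(u_{ie}-\bar x_e)+y_{ie}+\lambda_{ie}\big)/(\rho+\beta),\\
y_{ie}&\leftarrow y_{ie}+\rho(u_{ie}-\bar x_e+z_{ie}).
\end{aligned} \tag{3}
$$

**Assumption 1.** Each $\mathcal X_i$ is closed, and $f_i$ is continuously differentiable and bounded below on $\mathcal X_i$. A task started at $x_i$ returns an *answer* $x_i^+\in\mathcal X_i$ with $\chi_i(x_i^+)\le\chi_i(x_i)$ and $0\in\nabla\chi_i(x_i^+)+\mathcal N_{\mathcal X_i}(x_i^+)$, where $\mathcal N$ is the limiting normal cone.

This is the solver requirement of [2]. Global minimization satisfies it.

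**Assumption 2.** On each link $e=\{i,j\}$, $\lambda_{ie}+\lambda_{je}=0$. The iterations start at $x_i^0\in\mathcal X_i$ with $\bar x_e=(u_{ie}+u_{je})/2$, $z_{ie}=\bar x_e-u_{ie}$ and $y=-\lambda-\beta z$.

The outer update of ELL preserves this condition on $\lambda$ when $\lambda$ starts at zero and is projected onto a cube centered at zero.

### B. Asynchronous execution

> **Algorithm 1: Asynchronous ELL (inner iterations).**
>
> Dispatch a task to every agent. Then repeat the following *service*:
> 1. Accept the answer of one agent $i$.
> 2. Sweep each link of $i$ at least once and at most $\sigma$ times.
> 3. Dispatch a new task to $i$ with the current targets.
>
> Between services, any link may be swept any finite number of times.

Here $\sigma\ge1$ is an arbitrary fixed integer, and every agent is served infinitely often.

**Definition 1 (Delay).** A schedule has *delay* $\tau$ if, in the sequence of answers from the two agents of any link, neither agent appears more than $\tau$ times in a row. The *epochs* are the successive shortest periods in which every agent is served.

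To measure progress, let $\hat y_{ie}=\rho(u_{ie}-w_{ie})$, using the targets of the last *answered* task of agent $i$. Assumption 1 gives $0\in\nabla f(x)+\mathcal N_{\mathcal X}(x)+A^\top\hat y$, where $f=\sum_if_i$ and $\mathcal X=\prod_i\mathcal X_i$. The identities $B^\top y=0$ and $\lambda+\beta z+y=0$ hold throughout (Appendix A). The remaining violation of the stationarity conditions of (1) is therefore controlled by

$$
\mathcal R=\|\hat y-y\|+\rho\|Ax+B\bar x+z\|. \tag{4}
$$

We write $\mathcal R_t$ for its value at the end of epoch $t$.

## III. The Delay Margin

### A. Convergence within the margin

Put

$$
r=\rho/\beta,\qquad c=r-1,\qquad\theta=2r-1,\qquad\kappa=1/(r+1).
$$

Orient each link from $i$ to $j$, and define its *gap* and *lag* by

$$
d_e=u_{ie}-u_{je}-2\lambda_{ie}/\beta,\qquad g_e=u_{ie}-u_{je}+2z_{ie}.
$$

Eliminating $\bar x$ and $z$ from (1) gives, up to a constant, the objective

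$$
\Phi(x)=f(x)+\frac\beta4\sum_e\|d_e\|^2.
$$

Let $\Delta=\Phi(x^0)-\sum_i\inf_{\mathcal X_i}f_i$.

Fix a link and a task $a$ of one of its agents. The *step* $s_a$ is the change in the gap caused by the answer to $a$. Let $g_a$ be the lag when $a$ is dispatched. Let $o_a$ be the step of the neighbor's unanswered task at that moment, or zero if there is none.

Following the perturbed-iterate technique [14], we evaluate $\Phi$ at the point $\tilde x$ that includes the eventual answers to all dispatched tasks.

**Lemma 1 (Energy balance).** *Suppose that Assumptions 1 and 2 hold. After every service,*

$$
\Phi(\tilde x)\le\Phi(x^0)-\frac\beta4\sum_eQ_e,\qquad Q_e=\sum_a\Big(\theta\|s_a\|^2-2\langle s_a,o_a-cg_a\rangle\Big), \tag{5}
$$

*where $a$ runs over the tasks dispatched so far to the agents of $e$.*

The proof is in Appendix A. Individual terms of $Q_e$ can be negative, so descent at each step is lost. The next lemma, proved in Appendix B, controls their sum.

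**Lemma 2 (Dissipation on a link).** *Let $r\ge2$ and $\tau\le4c^2$. There is $\mu=\mu(r)>0$ such that $Q_e\ge\mu\sum_a\|g_a\|^2$ under every schedule of delay $\tau$.*

To see where $4c^2$ comes from, neglect the lags and let two agents alternate runs of $\tau$ answers. Join two tasks when they overlap in time. The resulting graph is a path with $\tau-1$ pendant vertices at each vertex, and its spectral radius is $1+\sqrt\tau$. The matrix of $Q_e$ is $\theta I$ minus the adjacency matrix, which suggests the condition $\theta\ge1+\sqrt\tau$. Lemma 2 shows that no other schedule, and no pattern of slack and dual updates, requires more.

**Corollary 1 (Convergence of the inner iterations).** *Suppose that Assumptions 1 and 2 hold, $r\ge2$ and $\tau\le4c^2$. Then, with $C$ depending only on $r$ and $\sigma$,*

$$
\sum_{t\ge1}\mathcal R_t^2\le C\beta\Delta,\qquad\text{and}\qquad\sum_e\|d_e\|^2\le C\Delta/\beta\ \text{ at all times.} \tag{6}
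$$

Appendix C contains the proof. For example, take a feasible start, $\lambda=0$, and $\beta$ of order $\epsilon^{-2}$. Then (6) gives a point with $\mathcal R\le\epsilon$ and $\|Ax+B\bar x\|\le\epsilon$ within $\mathcal O(\epsilon^{-4})$ epochs. This is the exponent known for synchronous iterations [2].

### B. Failure beyond the margin

The condition of Corollary 1 cannot be relaxed, even if all subproblems are solved globally.

**Lemma 3 (Sharpness).** *Let $\beta>0$, $r\ge2$ and $\tau>4c^2$. There are a two-agent problem with nonnegative polynomial objectives on $\mathcal X_1=\mathcal X_2=\mathbb R^3$, a start satisfying Assumption 2, an integer $\sigma$, and a periodic schedule of delay $\tau$, such that Algorithm 1 with globally optimal answers has $\liminf_t\mathcal R_t>0$.*

In the construction (Appendix D), the two agents keep driving each other around a circle. Circular counterexamples were used for the heavy-ball method in [15], and we obtain the costs by the usual summation for cyclically monotone maps [16].

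That example depends on $\beta$ and uses many sweeps per service. One might hope that convexity, a single sweep, or the growth of $\beta$ in the outer layer restores convergence. The following example has all three.

**Lemma 4 (Divergence under linear constraints).** *For every $r\ge2$ there are a problem on a tree, with $f=0$ and each $\mathcal X_i$ a linear subspace, and a periodic schedule of delay at most $C_0r^2\ln r$, with the following property. For $\lambda=0$, every $\beta>0$, and one sweep of all links per service, the gaps in Algorithm 1 are unbounded from every start outside a proper subspace. The constant $C_0$ is absolute.*

The proof (Appendix E) uses fast agents to reverse the gap seen by a slow agent, so that its answer points the wrong way. The reversal uses projections onto slowly rotating lines, a device from the theory of products of projections [17]. In the convex consensus setting of [13], each agent shares the same vector with all its neighbors. Here it shares different variables on different links, as in distributed MPC.

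### C. Buffered algorithm

The restriction can be removed by changing the coordinator. We compute each new target from the neighbor's *outstanding target*, in place of its last answer.

> **Algorithm 2: Buffered ELL (inner iterations).**
>
> Dispatch the same initial tasks as in Algorithm 1. Then repeat:
> 1. Accept the answer of one agent $i$.
> 2. On each link $e=\{i,j\}$, set $w_{ie}\leftarrow(2c\,u_{ie}+w_{je}+2\lambda_{ie}/\beta)/\theta$.
> 3. Dispatch task (2) to $i$ with these targets.

The variables needed in (4) and in the outer layer are recovered from $\delta_{ie}=w_{ie}-w_{je}-2\lambda_{ie}/\beta$ as

$$
y_{ie}=\frac{\rho}{2c}\delta_{ie},\qquad z=-\frac{\lambda+y}\beta,\qquad\bar x_e=\frac{u_{ie}+u_{je}}2.
$$

They again satisfy $B^\top y=0$ and $\lambda+\beta z+y=0$.

**Lemma 5 (Convergence with delay-free parameters).** *Suppose that Assumptions 1 and 2 hold and $r>1$. Under every schedule of finite delay $\tau$, Algorithm 2 satisfies $\sum_t\mathcal R_t^2\le C\tau\beta\Delta$, with $C$ depending only on $r$. Moreover, $\sum_e\|d_e\|^2\le4\Delta/\beta$ at all times.*

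The proof (Appendix F) uses a majorant of $\Phi$, in the spirit of incremental majorization-minimization [18]. In this majorant an agent interacts only with its own targets, so its task never becomes outdated.

The results of this section combine into the following theorem.

**Theorem 1.** *Let $\rho\ge2\beta>0$, and consider problems, solvers and starts satisfying Assumptions 1 and 2.*

1. *Algorithm 1 has $\mathcal R_t\to0$ for all of them, for every $\sigma$ and every schedule of delay $\tau$, if and only if*
$$\tau\le4\left(\frac\rho\beta-1\right)^2.$$
2. *Even with $f=0$, linear constraints and $\sigma=1$, Algorithm 1 can diverge at a delay $\mathcal O\big((\rho/\beta)^2\ln(\rho/\beta)\big)$.*
3. *Algorithm 2 has $\mathcal R_t\to0$ under every finite delay.*

## IV. Implementation on Distributed Nonlinear MPC

Theorem 1 gives three safe ways to run the subsystem controllers without global synchronization. None changes the form of the local problem (2).

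- **Keep $\rho=2\beta$.** Hold back any answer that would be its agent's fifth in a row on some link. This needs one counter per link. It cannot deadlock, since the least recently served agent is never held back.
- **Raise the ratio.** If a delay bound $\tau\ge4$ is known, take $\rho=(1+\sqrt\tau/2)\beta$. For example, $\rho=6\beta$ tolerates $\tau=100$.
- **Use the buffered coordinator.** The delay bound need not be known. For $\rho=2\beta$ and $\lambda=0$, the update is $w_{ie}\leftarrow(2u_{ie}+w_{je})/3$.

## V. Conclusions and Discussions

The inner iterations of ELL have the exact delay margin $4(\rho/\beta-1)^2$. The unrestricted asynchrony asserted in [3] thus fails for these iterations, even under linear constraints. Arbitrary bounded delays become admissible with the buffered coordinator.

Our convergence results assume stationary answers and do not cover the inexact solves or Anderson steps of ELLADA. For the subclass of convex problems, or for $\sigma=1$ alone, the margin is determined only up to the factor $\mathcal O(\ln r)$ between Corollary 1 and Lemma 4.

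## Appendix A. Proof of Lemma 1

Symbols introduced in an appendix are local to it unless cited.

By (3), a sweep preserves $y=-\lambda-\beta z$ and $z_{ie}+z_{je}=0$, and hence $B^\top y=0$. It sets $\bar x_e=(u_{ie}+u_{je})/2$ and multiplies $g_e$ by $\kappa$. An accepted answer adds its step to both $d_e$ and $g_e$. Initially $g_e=0$. At the start and after every sweep,

$$
y_{ie}=\frac\beta2(d_e-g_e),\qquad u_{ie}-\bar x_e+z_{ie}=\frac{g_e}2,\qquad w_{ie}=u_{ie}-\frac{d_e+cg_e}{2r}. \tag{7}
$$

The same formulas hold for $j$ with $d_e$ and $g_e$ negated.

Consider one dispatch, and let $s,o,d,g$ be the values on each link of the agent concerned. By (7), the inequality $\chi_i(x_i^+)\le\chi_i(x_i)$ reads

$$
f_i(x_i^+)-f_i(x_i)\le-\frac\beta4\sum_{e\ni i}\big(2r\|s\|^2+2\langle s,d+cg\rangle\big).
$$

The gap at $\tilde x$ changes from $d+o$ to $d+o+s$. Its term in $\Phi$ therefore changes by $\frac\beta4(\|s\|^2+2\langle s,d+o\rangle)$. Adding these changes and summing over dispatches gives (5). ∎

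## Appendix B. Proof of Lemma 2

The inequality is a sum over coordinates, so we take all quantities to be scalars.

*Recursion.* Number the tasks of the link in dispatch order. The contribution of the two initial tasks to $Q_e$ does not depend on their order, so we put first the one answered first.

Call a task *short* if it is answered before the task held by the neighbor at its dispatch, and *long* otherwise. The two initial tasks are long. Dropping the index and priming the next task, we have

$$
g'=\kappa'(\nu g+h),\qquad(h,o')=\begin{cases}(s,o)&\text{for a short task},\\(o,s)&\text{for a long task}.\end{cases} \tag{8}
$$

Here $\nu\in[0,1]$ accounts for sweeps between services, and $\kappa'\in[\kappa^\sigma,\kappa]$. A block of $m$ consecutive short tasks entails $m+1$ consecutive answers from one agent. Hence

$$
m\le\tau-1\le4c^2-1=\theta(\theta-2). \tag{9}
$$

*Storage function.* Put

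$$
P=rg,\qquad U=o-P,\qquad\phi=o-cg=U+P/r,\qquad k=r\kappa=1-\kappa,
$$

and write $[X,Y,Z]=XP^2+YU^2+2ZPU$. For a constant $\alpha\in(0,1/r)$ fixed in Case 1, define

$$
W=\begin{cases}(1+m/\theta)o^2+2\alpha(-PU)_+&\text{for a short task},\\ o^2+2(-PU)_+&\text{for a long task following a short one},\\ \phi^2+\frac c3(o+g)^2+g^2&\text{for any other long task}.\end{cases}
$$

In the first line, $m$ counts the consecutive short tasks starting with the present one.

We have $W\ge0$, and $W=0$ for the first task. It therefore suffices to prove

$$
W'-\theta s^2+2s\phi\le W-\mu g^2. \tag{10}
$$

Since $W'$ is convex in $g'$, we need only consider $g'=0$ and $g'=\kappa(\nu g+h)$ with $\nu\in\{0,1\}$.

*Case 1: a short task.* Here

$$
W'\le\big(1+(m-1)/\theta\big)o^2+2(P'^2-P'o)_+.
$$

We treat the two branches of the positive part separately. In each we bound $W'-\theta s^2+2s\phi-(1+m/\theta)o^2$ by a form $[X,Y,Z]$ with

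$$
X<0,\qquad Y\le0,\qquad-1/r<Z\le0. \tag{11}
$$

Only three forms arise, so we can choose $\alpha<1/r$ with $\alpha\ge-Z$ for all of them. Then $[X,Y,Z]\le XP^2+2\alpha(-PU)_+$, which gives (10).

On the zero branch, which includes $g'=0$, maximizing over $s$ gives

$$
(\phi^2-o^2)/\theta=[r^{-2}-1,\ 0,\ -c/r]/\theta.
$$

This satisfies (11).

On the other branch, $P'=\eta P+ks$ with $\eta\in\{0,\kappa\}$. Put $\Theta=\theta-2k^2$ and $b=k(1-2\eta)-1/r$. Maximizing over $s$ gives

$$
\frac{(\kappa U-bP)^2}\Theta-2\eta(1-\eta)P^2-2\eta PU-\frac{o^2}\theta.
$$

Since $\eta/(1-\eta)\le1/r$, we have $-2\eta(1-\eta)P^2-\frac32\eta PU\le\frac9{32r}U^2$. The maximum is thus at most

$$
[X,Y,Z]=\left[\frac{b^2}\Theta-\frac1\theta,\ \ \frac{\kappa^2}\Theta+\frac9{32r}-\frac1\theta,\ \ -\frac{\kappa b}\Theta-\frac\eta4-\frac1\theta\right].
$$

For $r\ge2$ we have $-1/r\le b<c/r$, $\kappa\le\frac13$ and $\theta\kappa/4\le c/(2r)$. Also $6k^2\le4r/3\le\theta$, so $0<\theta/\Theta\le\frac32$. Consequently:

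- $b^2\theta\le c^2\theta/r^2=\theta-\theta^2/r^2<\theta-2<\Theta$, so $X<0$.
- $\theta Y\le\frac16+\frac9{16}-1<0$.
- $0<1-\frac1{2r}\le-\theta Z<1+\frac c{2r}+\frac c{2r}=\theta/r$.

This proves (11).

*Reduction for long tasks.* Now $o'=s$, and $g'$ does not depend on $s$. If the next task is short, (9) gives

$$
W'\le(\theta-1)s^2+\alpha r(2rg'^2-2g's)_+.
$$

The left side of (10) is then at most $(1-\alpha r)\phi^2+\alpha r\max\{\phi^2,q_1\}$, where

$$
q_1=(\phi-g')^2+2rg'^2.
$$

If the next task is long, the maximum of the left side of (10) over $s$ is the positive semidefinite form

$$
q_2=\frac3{5c}\phi^2-\frac45\phi g'+\ell g'^2,\qquad\ell=c^2+\frac35c+1.
$$

Note that $\ell+\frac25\le c/\kappa$, because $c\ge1$.

Both $q_1$ and $q_2$ are at most $\phi^2$ when $g'=0$. It remains to show, for $g'=\kappa(o+\nu g)$ with $\nu\in\{0,1\}$ and some $\mu'(r)>0$, that

$$
\phi^2\le W-\mu'g^2,\qquad q_1\le W,\qquad q_2\le W-\mu'g^2. \tag{12}
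$$

*Case 2: a long task following a short one.* Here $W\ge[1,1,Z]$ for every $Z\in[0,1]$. With $\omega=\kappa(r+\nu)\in(0,1]$, we have $g'=\omega P/r+\kappa U$, and

$$
\begin{aligned}
\phi^2&=[r^{-2},\ 1,\ r^{-1}],\\
q_1&=\Big[\tfrac{(1-\omega)^2}{r^2}+\tfrac{2\omega^2}r,\ \ 1-\kappa^2,\ \ \kappa(1+\omega)\Big],\\
q_2&=\Big[\tfrac1{r^2}\big(\tfrac3{5c}-\tfrac45\omega+\ell\omega^2\big),\ \ \tfrac3{5c}-\tfrac45\kappa+\ell\kappa^2,\ \ \tfrac1r\big(\tfrac3{5c}-\tfrac25\kappa+\omega(\ell\kappa-\tfrac25)\big)\Big].
\end{aligned}
$$

All entries of the first two forms lie in $[0,1]$, and $r^{-2}<1$.

For $q_2$, the first entry is at most $(\frac35+\ell)/r^2<1$. The second is at most $(\frac95+c)\kappa<1$. The third is nonnegative because $\ell\kappa\ge\frac25$ and $\kappa<1/c$, and it is below $1$ by positive semidefiniteness. This proves (12).

*Case 3: any other long task.* Put $E=o+g$, so that $W=\phi^2+\frac c3E^2+g^2$ and $\phi=E-rg$. The first inequality of (12) holds with $\mu'=1$. Expansion gives

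$$
q_1-\phi^2=\begin{cases}-\kappa^2E^2+2kEg,&\nu=1,\\-\kappa^2E^2+2k^2Eg-(2r^2-1)\kappa^2g^2,&\nu=0.\end{cases}
$$

Both expressions are at most $(k^2-\kappa^2)E^2+g^2=c\kappa E^2+g^2$, so $q_1\le W$.

Finally, $\frac3{5c}\le\frac35$ and $(\ell+\frac25)\kappa^2\le\frac c3$ give

$$
W-g^2-q_2\ge\frac25(\phi+g')^2+\frac c3\big(E^2-(o+\nu g)^2\big).
$$

The right side is nonnegative if $\nu=1$ or $og\ge0$. Otherwise,

$$
(\phi+g')^2=\big((1+\kappa)o-cg\big)^2\ge4c|og|,\qquad E^2-o^2\ge-2|og|,
$$

so it is again nonnegative. This proves (12), and hence (10). ∎

## Appendix C. Proof of Corollary 1

Lemmas 1 and 2 give $\sum_e\sum_a\|g_a\|^2\le4\Delta/(\mu\beta)$. They also bound the sum of squared gaps at $\tilde x$ by $4\Delta/\beta$.

Every step occurs once as $h$ in (8), and

$$
\|h\|\le\|g\|+\kappa^{-\sigma}\|g'\|. \tag{13}
$$

Thus $\sum_e\sum_a\|s_a\|^2\le C\Delta/\beta$. The actual gap differs from the gap at $\tilde x$ by at most two steps, which proves the second bound in (6).

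At the end of an epoch, let $a$ be the last answered task of agent $i$, and let $d_a$ be the gap at its dispatch. By (7),

$$
\hat y_{ie}-y_{ie}=\pm\frac\beta2\big(2rs_a-(d_e-d_a)+cg_a+g_e\big), \tag{14}
$$

and the primal residual is $\pm g_e/2$. At most $2\tau+1$ answers have been accepted on $e$ since $a$ was dispatched. Also, $\|g_e\|$ is at most its value at the latest dispatch.

By (13), the contribution of $e$ to $\mathcal R_t^2$ is therefore at most $C\beta^2$ times the sum of squared lags at its last $2\tau+2$ dispatches. Each epoch contains a dispatch on $e$, so each lag is counted for at most $2\tau+2$ epochs. Summing over $t$ and $e$, and using $\tau\le4c^2$, proves the first bound. ∎

## Appendix D. Proof of Lemma 3

It suffices to take $\tau=\lfloor4c^2\rfloor+1$. Use one link with $u_i=x_i$ and $\lambda=0$. The agents alternate runs of $\tau$ answers, beginning with agent 1.

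We first restrict the agents to finite sets and set the lag to zero. By (7), the targets are then $w_i=(\theta u_i+u_j)/(2r)$. Step 4 removes both simplifications.

*Step 1: costs on a line.* Put $L=\theta-1$ and $h=(\theta-2)/(\tau-1)$. Then

$$
\theta h=\frac{4c^2-1}{\lfloor4c^2\rfloor}\in[\tfrac34,1).
$$

For $1\le m\le\tau$, let

$$
p_m=1+(m-1)h,\qquad\omega_m=(\theta p_m-L/2)/L.
$$

Extend these to $m\in\mathbb Z$ by $p_{m+\tau}=p_m+L$ and $\omega_{m+\tau}=\omega_m+L$. Then $p_0=0$ and $p_\tau=L$.

The increments $s_m=p_{m+1}-p_m$ equal $h$, except for one increment $1$ per period. Each $\omega_m-\omega_{m-1}$ equals $\theta h/L$ or $1/L$, and so is at least $3/(4L)$.

Let $\bar p_m=(p_m+p_{m+1})/2$. Summing over $1\le m\le\tau$, we have $\sum s_m=L$, $\sum s_m\bar p_m=L^2/2+L$ and $\sum s_m^2=1+(\theta-2)h$. Hence

$$
\sum_{m=1}^\tau s_m(\omega_m-\bar p_m)=\frac{(\theta-2)(1-\theta h)}{2L}\in(0,\tfrac18).
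$$

Replacing $\omega_m$ by $\omega_{m-1}$ lowers this sum by at least $\frac34$. So there is $\zeta\in(0,1)$ for which the sum vanishes when $\omega_m$ is replaced by $\vartheta_m=\zeta\omega_m+(1-\zeta)\omega_{m-1}$.

The recursion $F_0=0$, $F_{l+1}-F_l=s_l(\vartheta_l-\bar p_l)$ therefore defines a $\tau$-periodic sequence. For fixed $m$, the sequence

$$
l\mapsto F_l+\tfrac12(p_l-\omega_m)^2 \tag{15}
$$

has increments $s_l(\vartheta_l-\omega_m)$. These are negative for $l\le m$ and positive for $l>m$. Its unique minimizer is thus $l=m+1$.

*Step 2: closing the line into a circle.* Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $N$, put $\varepsilon=2\pi/(NL)$, $v_l=\exp(\mathrm i\varepsilon p_l)$ and $\psi=\exp(\mathrm i\varepsilon L/2)$. Agent 1 may choose the points $v_l$, and agent 2 the points $-\psi v_l$. For both, the point with index $l$ costs $\rho(c/r)\varepsilon^2F_l$.

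Suppose that $u_1=v_m$ with $1\le m\le\tau$, and $u_2=-\psi$. As $N\to\infty$, we have $|w_1|\to c/r$ and $(\arg w_1)/\varepsilon\to\omega_m$. Up to a constant, the objective of the task is

$$
\rho(c/r)\varepsilon^2F_l+\rho|w_1|\big(1-\cos(\varepsilon p_l-\arg w_1)\big).
$$

After division by $\rho(c/r)\varepsilon^2$, it converges to (15). The bound $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ confines its minimizers, modulo $N\tau$, to a range of indices independent of $N$. For large $N$ the unique answer is therefore $v_{m+1}$.

By rotation, the same holds for agent 2 when $u_1=v_\tau$ and $u_2=-\psi v_m$, and in all other runs. In particular, the planar start $u_1=v_0$, $u_2=-\psi v_0$ is a rotation of the case $m=\tau$ for agent 2, whose first answer is then $-\psi v_1$. If the first answer of agent 1 is $v_1$, every later answer advances its agent's index by one.

*Step 3: the first answer.* Embed the plane in $\mathbb R^3$ at height zero. Give agent 1 two more points, $(v_1,H)$ and $(v_0,2H)$, and start it at the latter. Put $K_0=\rho\theta H^2/(2r)$. The new point at height $jH$ costs $b_jK_0-\frac\rho2(jH)^2$, where $b_1=\frac32$ and $b_2=5$. Set $b_0=0$.

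When agent 1 is at height $j'H$, its task objective at height $jH$ is $(b_j-jj')K_0$, up to a common constant and terms bounded independently of $H$. For large $H$, it selects $j=1$ when $j'=2$, and $j=0$ when $j'\le1$. The height of a target does not affect the choice of agent 2. The planar components thus follow the trajectory of Step 2 forever.

From the third run on, apply (14) after the $m$th answer of a run to the agent that is not reporting. Its last step has length $\varepsilon h+\mathcal O(\varepsilon^2)$, and

$$
\|\hat y-y\|\ge\frac\beta2\varepsilon|\theta h-p_m|-\mathcal O(\varepsilon^2). \tag{16}
$$

This is positive for large $N$, because $p_m\ge1>\theta h$. Fix such an $N$, and then $H$.

*Step 4: polynomial objectives and finitely many sweeps.* Let $\mathcal U_i$ be the finite set of agent $i$. Shift its costs to be nonnegative, and let the polynomial $\varphi_i$ interpolate their square roots. Define

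$$
f_i(x)=\varphi_i(x)^2+K\prod_{v\in\mathcal U_i}\|x-v\|^2.
$$

Only finitely many targets occur above. Hence there is $\delta_0>0$ such that each answer remains the unique minimizer over $\mathcal U_i$ when its target moves by at most $\delta_0$.

As $K\to\infty$, the global minimizers over $\mathbb R^3$ converge to that answer, uniformly over these targets. Indeed, they remain bounded, and each limit point lies in $\mathcal U_i$ and is optimal there.

Now use $\sigma$ sweeps per service. While all answers stay within $\delta$ of the constructed trajectory, the lags at dispatch are $\mathcal O(\kappa^\sigma)$. The targets then deviate by at most $\delta+\mathcal O(\kappa^\sigma)$.

Take $\delta<\delta_0/2$, and then $K$ and $\sigma$ large. By induction, all answers stay within $\delta$ of the trajectory. For $\delta$ small and $\sigma$ large, (14) and (16) give $\liminf_t\mathcal R_t>0$. ∎

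## Appendix E. Proof of Lemma 4

In this appendix, $C$ denotes absolute constants. Put $\gamma=1/(2r)$, $\eta=1+c\kappa\in(1,2)$ and $n=\lceil80r\rceil$.

*The problem.* For $1\le k\le n$, let $b_k=(\cos\frac{\pi k}n,\sin\frac{\pi k}n)$, and let $a_k$ be $b_k$ rotated by $\pi/2$. Since $\sum_ka_ka_k^\top=\frac n2I$, the map

$$
Jb=\big(b/\sqrt2,\ a_1^\top b/\sqrt n,\ \dots,\ a_n^\top b/\sqrt n\big)
$$

is an isometry from $\mathbb R^2$ into $\mathbb R^{n+2}$. Number its blocks $0,\dots,n$. The unit vector $v_k=Jb_k$ vanishes in block $k$.

A *hub* agent owns a vector in $(\operatorname{range}J)^\perp$ and shares block $j$ with *relay* $j$. Relay $j$ shares the same variable with *leaf* $j$. Relays and leaves are unconstrained.

Write $d=(p,q)$, where $p$ collects the hub-minus-relay gaps and $q$ the relay-minus-leaf gaps. The possible steps of agent $i$ form a subspace, with orthogonal projector $\Pi_i$:

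- The hub changes $p$ within $(\operatorname{range}J)^\perp$.
- Relay $j$ changes $(p_j,q_j)$ by some $(-h_j,h_j)$.
- Leaf $j$ changes $q_j$ freely.

The *state* consists of $d$, $g$ and the unanswered steps $s_i$, with the Euclidean norm. By (7), serving agent $i$ is the linear map

$$
d\leftarrow d+s_i,\qquad g\leftarrow\kappa(g+s_i),\qquad s_i\leftarrow-\gamma\Pi_i(d+cg), \tag{17}
$$

which does not involve $\beta$.

*Step 1: the fast block.* Let $F_k$ consist of $N_1$ rounds, each serving the hub, relay $k$ and leaf $k$. Their step spaces span

$$
V=\{(p,q):\ p\perp v_k,\ q_j=0\text{ for }j\ne k\}.
$$

Let $F_k^\infty$ set to zero the $V$-component of $d$, the lag, and these three steps. This part of the state evolves autonomously under $F_k$, and the rest is unchanged. To bound $F_k-F_k^\infty$, suppose that the rest is zero and that the initial state has norm one.

For $d\in V$, write $p=p^\perp+\xi Ja_k$ with $p^\perp\perp\operatorname{range}J$. Then $p_k=p_k^\perp+\xi/\sqrt n$. The three projections of $d$ have norms $\|p^\perp\|$, $|q_k-p_k|/\sqrt2$ and $|q_k|$. Summing over the three agents, we obtain

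$$
\|d\|^2\le Cn\sum_i\|\Pi_id\|^2. \tag{18}
$$

Let $s^t$ be the step accepted at service $t$, and let $d^t,g^t$ be the values after that service. By (17), $\langle s^{t+3},d^t+cg^t\rangle=-2r\|s^{t+3}\|^2$. Hence

$$
\|d^{t+3}\|^2-\|d^{t+2}\|^2=-(4r-1)\|s^{t+3}\|^2+2\langle s^{t+3},s^{t+1}+s^{t+2}-cg^t\rangle.
$$

Put $S^2=\sum_{t=4}^T\|s^t\|^2$. Since $\kappa/(1-\kappa)=1/r$, the sequence $(g^t)_{1\le t\le T}$ has $\ell^2$ norm at most $(S+C)/r$. Summing the identity gives $(4r-1)S^2\le C+6S(S+C)$. As $4r-7\ge r/2$, it follows that $S^2\le C/r$.

The agent served at time $t$ satisfies $\|\Pi_id^t\|\le2r\|s^{t+3}\|+c\|g^t\|$. Applying this to three consecutive services and using (18) gives $\sum_t\|d^t\|^2\le Cnr$.

The squared state norms at round boundaries therefore sum to at most $\Gamma=Cr^2$ times the initial one. This bound applies from every round onward, so the tail sums shrink by the factor $1-1/\Gamma$ per round. Hence

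$$
\|F_k-F_k^\infty\|\le\sqrt\Gamma\exp\big(-N_1/(2\Gamma)\big). \tag{19}
$$

*Step 2: the intermediate block.* Let $S_k$ serve each relay $j\ne k$ once. The relays have disjoint links, so $\|S_k\|\le C$. Put $G_k=(F_kS_k)^{N_2}F_k$ and $P_k=v_kv_k^\top$.

On the range of $F_k^\infty$, with relay steps $(-h,h)$, the map $F_k^\infty S_k$ is

$$
p'=P_k(p-h),\qquad q'=q+h,\qquad h'=-\gamma\big(\tfrac12(q-p)+\eta h\big).
$$

It preserves $\langle d,\omega_k\rangle$, where $\omega_k=(v_k,v_k)/\sqrt2$. Subtract the fixed point $d=\langle d,\omega_k\rangle\omega_k$, $h=0$. Then $p=-P_kq$, and

$$
q^{m+2}=(1-\gamma\eta)q^{m+1}+\gamma\big(\eta I-\tfrac12(I+P_k)\big)q^m.
$$

The norms of the two coefficients sum to $1-\gamma/2$. Thus

$$
\|(F_k^\infty S_k)^mF_k^\infty-G_k^\infty\|\le C(1-\gamma/2)^{m/2}. \tag{20}
$$

Here $G_k^\infty$ is the orthogonal projection that replaces $d$ by $\langle d,\omega_k\rangle\omega_k$, retains the steps of the leaves $j\ne k$, and sets everything else to zero.

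*Step 3: the period.* One period serves leaf 0 and then executes $G_1,\dots,G_n$. Let $M$ be its matrix, and let $M^\infty$ be the matrix obtained by using the $G_k^\infty$.

Suppose that all products of consecutive factors in a matrix product have norm at most $C$. Perturbing $K$ factors by $\epsilon$ each then changes the product by at most $C((1+C\epsilon)^K-1)$. Apply this first to $G_k$ and then to $M$, using (19) and (20). For any fixed $\delta>0$, we obtain $\|M-M^\infty\|\le\delta/r$ with

$$
N_2=\mathcal O(r\ln r),\qquad N_1=\mathcal O(r^2\ln r).
$$

The delay of this schedule is at most $2N_1+nN_2=\mathcal O(r^2\ln r)$.

*Step 4: instability.* In the range of $M^\infty$, we have $d=\alpha\omega_n$, the step of leaf 0 is $\zeta b_n+\zeta'a_n$, and everything else vanishes. The coordinate $\zeta'$ is multiplied by $-\gamma\eta$ in each period.

We have $\langle\omega_k,\omega_{k+1}\rangle=\cos\frac\pi n$ for $k<n$, while $\langle\omega_n,\omega_1\rangle=-\cos\frac\pi n$. The $q_0$-block of $\omega_k$ is $b_k/2$. So on the invariant plane $\zeta'=0$, the pair $(\alpha,\zeta)$ is multiplied by $-T$, where

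$$
T=\begin{pmatrix}\chi&\chi/2\\\gamma/2&\gamma\eta\end{pmatrix},\qquad\chi=\cos^n\frac\pi n\ge1-\frac{\pi^2}{2n}\ge1-\frac1{16r}.
$$

Lowering the entry $\gamma\eta$ to $\gamma/4$ gives a positive rank-one matrix. The Perron root of $T$ therefore satisfies

$$
\Lambda\ge\chi+\frac\gamma4\ge1+\frac1{16r}.
$$

The other eigenvalues of $M^\infty$ are $-\det T/\Lambda$, $-\gamma\eta$ and $0$. All have modulus at most $\frac12$.

The matrix $M^\infty$ has norm at most $C$ and rank at most three, so its minimal polynomial has degree at most four. Its resolvent is therefore bounded by $C$ on the circle of radius $\frac14$ about $-\Lambda$. For small $\delta$, $M$ has a simple eigenvalue within $C\delta/r$ of $-\Lambda$, and the spectral projectors differ by at most $C\delta/r$. A small absolute $\delta$ makes the modulus of this eigenvalue exceed one.

It remains to excite this mode from an admissible start. Choose $x^0$ with $d=\omega_n$, so that $g=0$ and $s_i=-\gamma\Pi_id$. This state has norm at most $C$. It has the same image under $M^\infty$ as the point $(\alpha,\zeta,\zeta')=(1,-\gamma/2,0)$.

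The left and right Perron vectors of $T$ are $(1,l)$ and $(1,l')$ with $l,l'\in(0,1)$. The unstable component under $M^\infty$ thus has norm at least

$$
\frac{1-l\gamma/2}{1+ll'}>\frac14,
$$

and it remains nonzero under $M$ for small $\delta$. By linearity, it is nonzero for all starts outside a proper subspace, and for these the state grows geometrically. Bounded gaps would imply bounded steps and lags, so the gaps are unbounded. ∎

## Appendix F. Proof of Lemma 5

Define

$$
\Psi(x,w)=f(x)+\frac\rho2\sum_{e}\sum_{i\in e}\|u_{ie}-w_{ie}\|^2+\frac\rho{4c}\sum_e\|\delta_{ie}\|^2,
$$

where the last sum uses one endpoint of each link. We have $d_e=(u_{ie}-w_{ie})+\delta_{ie}+(w_{je}-u_{je})$ and $1/\rho+2c/\rho+1/\rho=2/\beta$. Hence $\min_w\Psi(x,w)=\Phi(x)$. By (7), the initial targets attain this minimum at $x^0$.

The targets of agent $i$ do not change while it works. Accepting its answer therefore does not increase $\Psi$. Step 2 of Algorithm 2 then minimizes $\Psi$ exactly over each $w_{ie}$. If $h_{ie}$ is the resulting change in $w_{ie}$, it lowers $\Psi$ by at least $\frac\rho2\|h_{ie}\|^2$.

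Thus $\Phi(x)\le\Psi(x,w)\le\Phi(x^0)$, which gives the bound on the gaps. Moreover, the squares of all target changes sum to at most $2\Delta/\rho$.

Put $\pi_{ie}=\rho(u_{ie}-w_{ie})-y_{ie}$, using the current targets. This quantity vanishes just after $i$ is served. At the end of an epoch, it therefore equals $\rho/(2c)$ times the sum of the subsequent changes in $w_{je}$, of which there are at most $\tau$. With $h_{ie}$ the last change in $w_{ie}$, substitution gives

$$
\hat y_{ie}-y_{ie}=\pi_{ie}+\rho h_{ie},\qquad u_{ie}-\bar x_e+z_{ie}=\frac{\pi_{ie}-\pi_{je}}{2\rho}.
$$

All the changes involved occur in the current epoch. By the Cauchy–Schwarz inequality, $\mathcal R_t^2$ is at most $C\tau\rho^2$ times the sum of squared target changes in epoch $t$. Summing over $t$ proves the lemma. ∎
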